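# Differential Privacy for Offline Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged interaction data is often sensitive, and the systems that produce it often run without resets. However, existing guarantees for private policy learning grow with a horizon, so they do not cover the long-run average reward. In this paper, we determine the minimax rate of differentially private offline learning in tabular average-reward Markov decision processes (MDPs), up to a logarithmic factor. Consider $S$ states and a target policy with stationary distribution $\mu$, bias span $H$ and hitting radius $T$. Suppose the data holds $m\mu(s)+N_0$ samples of the target action at each state $s$. We give a polynomial-time $\varepsilon$-private algorithm that loses $\tilde O(\sqrt{SH/m}+SH/(\varepsilon m))$ in gain once $N_0$ is of order $T/\varepsilon$, up to a logarithm. It knows none of $\mu,m,H,T$. Both terms and the threshold are optimal, even under approximate privacy. Taking $\varepsilon=1$ lowers the known non-private threshold from $T^2$ to $T$. The algorithm solves a single noisy Bellman-type equation, whose Jacobian changes by a rank-one matrix when a record is added.

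## 1 Introduction

Offline reinforcement learning (RL) selects a policy from previously logged transitions. When each transition describes a patient or a customer, the selected policy may leak information about that person. Differential privacy (DP) rules this out by requiring that no single record noticeably change the law of the output [8]. Many of the systems concerned, such as admission control or inventory management, have neither episodes nor a natural discount factor. Their usual objective is the long-run average reward, or gain [14].

Without privacy, the cost of learning a near-optimal gain is governed by the span $H$ of the bias function [21, 22, 23]. For offline data, Zurek, Zamir and Chen [24] showed that it is enough to cover a single target policy. They also found that covering its stationary distribution does not suffice. A learned policy occasionally leaves the well-covered states and must find its way back, so rarely visited states need data too. In terms of the hitting radius $T$ of the target, their algorithm requires about $T^2$ samples at every state, whereas their lower bound requires about $T$.

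Private RL, in turn, has been studied with a finite or discounted horizon [4, 7, 15, 16, 19]. The horizon bounds the range of the value function, and hence tells the algorithm how much noise or pessimism is needed. Under the average reward, this role falls to $H$, which is unknown and cannot be estimated from a bounded number of samples [18]. The two standard mechanisms have further costs. Perturbing all transition counts puts $S$ noise terms in each row of the kernel. Perturbing each step of value iteration spends privacy at every step, and there is no horizon to limit the number of steps. To our knowledge, the price of privacy under the average reward was unknown.

We settle this question for offline data with an algorithm that we call private Bellman betting (PBB). At each state, PBB measures the evidence that some action satisfies a Bellman inequality. It then finds the value vector at which this evidence equals a noisy threshold at all states simultaneously. The density of the solution involves a Jacobian determinant. One record perturbs the Jacobian by a rank-one matrix, so the ratio of determinants can be read from one column of an occupation matrix, which obeys a maximum principle. As a result, privacy is paid once for the whole fixed point.

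Our results are the following: *(i)* We show that a noisy Bellman-type fixed point is private, with no loss in the number of states or iterations; *(ii)* We obtain an $\varepsilon$-DP learner under single-policy coverage that needs no prior knowledge and runs in polynomial time; *(iii)* We prove that its statistical term, its privacy term and its coverage threshold are each optimal up to a logarithmic factor; *(iv)* At $\varepsilon=1$, we close the gap between $T$ and $T^2$ left by [24].

## 2 Related work

Private policy evaluation was introduced in [4]. Private exploration in episodic MDPs is studied in [7, 15, 19], and with general function approximation in [9]. The work [12] shows that the exploration noise of randomized value iteration gives a privacy guarantee. The closest private result is that of Qiao and Wang [16], who perturb transition counts in finite-horizon offline RL. Their privacy term is polynomial in the horizon and proportional to $S$ divided by the smallest positive expected count. They protect whole episodes, while we protect single transitions, so the bounds are not directly comparable.

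For the average reward with a generative model, the optimal non-private rate was obtained in [21], without knowledge of the span in [22], and up to absolute constants in [23]. We use the offline sampling model, the hitting radius and the coverage condition of [24]. Table 1 compares the guarantees.

**Table 1:** Loss in gain, omitting logarithmic factors. Uniform coverage means $N$ samples per state-action pair. Single-policy coverage is defined in Eq. (2).

| Coverage | Privacy | Loss | Reference |
|---|---|---|---|
| Uniform | None | $\sqrt{H/N}$ | [21, 22, 23] |
| Uniform | $\varepsilon$-DP | $\sqrt{H/N}+H/(\varepsilon N)$ | **This work** |
| Single-policy, $N_0\gtrsim T^2$ | None | $\sqrt{SH/m}$ | [24] |
| Single-policy, $N_0\gtrsim T$ | None | $\sqrt{SH/m}$ | **This work** |
| Single-policy, $N_0\gtrsim T/\varepsilon$ | $\varepsilon$-DP | $\sqrt{SH/m}+SH/(\varepsilon m)$ | **This work** |
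| Single-policy, $N_0\ll T$ | None | $\Omega(1)$ | [24] |
| Single-policy, $N_0\ll T/\varepsilon$ | $\varepsilon$-DP | $\Omega(1)$ | **This work** |

Several of our tools come from elsewhere. Proving privacy by a change of variables and a low-rank determinant bound is the method of objective perturbation [6, 10]. There, the Jacobian is a positive definite Hessian. Ours is not symmetric, and we rely instead on its sign pattern, as in the theory of M-functions [17]. Kumar et al. [11] express the occupation matrix of a rank-one perturbed kernel through the unperturbed one, and Lemma 4.3 uses the determinant form of this Sherman–Morrison identity. Our scores are betting products [20], clipped as in private hypothesis testing [5]. We also use the exponential mechanism [13], a monotone version of the leave-one-out argument of [2], and the coupling method for private lower bounds [1].

## 3 Preliminaries

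**Notation:** We write $\mathbf 1$ for the all-ones vector, $e_s$ for a standard basis vector, $x_+=\max\{x,0\}$ and $\mathrm{sp}(v)=\max v-\min v$. Inequalities between vectors hold entrywise. Logarithms are natural.

### 3.1 Average-Reward Markov Decision Processes

The state and action sets $\mathcal S,\mathcal A$ have finite sizes $S,A$. Each pair $(s,a)$ has an unknown law for the outcome $(r,s')\in[0,1]\times\mathcal S$. A stationary policy $\pi$ induces a mean reward vector $R^\pi$ and a transition matrix $P^\pi$. Its gain $\rho^\pi=\lim_t\frac1t\sum_{j<t}(P^\pi)^jR^\pi$ and its bias $h^\pi$ satisfy $\rho^\pi+h^\pi=R^\pi+P^\pi h^\pi$ [14]. We set

$$\underline\rho^\pi:=\min_s\rho^\pi(s),\qquad H^\pi:=\max\{1,\mathrm{sp}(h^\pi)\}.$$

The *loss* of $\hat\pi$ against $\pi$ is $\underline\rho^\pi-\underline\rho^{\hat\pi}$. If the MDP is weakly communicating and $\pi$ is optimal, this is the usual suboptimality from the worst initial state. For any scalar $g$ and vector $v$, multiplying by $(P^\pi)^j$ and averaging over $j$ shows that

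$$g\mathbf 1+v\le R^\pi+P^\pi v\quad\Longrightarrow\quad\underline\rho^\pi\ge g.\tag{1}$$

Let $\tau_o\ge0$ be the hitting time of state $o$. The hitting radius is $T^\pi:=\max\{1,\min_o\max_s\mathbb E^\pi_s[\tau_o]\}$. It is finite exactly when $\pi$ is unichain, and then $\pi$ has a unique stationary distribution $\mu^\pi$.

### 3.2 Offline Data and Coverage

A dataset consists of $n$ records $(s_i,a_i,r_i,s_i')$. In accuracy statements, the pairs $(s_i,a_i)$, called the *design*, are fixed, and the outcomes are drawn independently. Pairs drawn beforehand from a behavior distribution are handled by conditioning on them.

Let $N(s,a)$ count the records at $(s,a)$. For a deterministic policy, let $N^\pi(s):=N(s,\pi(s))$ and $N^\pi_{\min}:=\min_sN^\pi(s)$. A deterministic unichain policy is *$(m,N_0)$-covered* if

$$N^\pi(s)\ge m\mu^\pi(s)+N_0,\qquad\forall s\in\mathcal S.\tag{2}$$

Nothing is required of the other actions.

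### 3.3 Differential Privacy

Two datasets of size $n$ are neighbors if they differ in one record. An algorithm $\mathsf A$ is $(\varepsilon,\delta')$-DP if $\mathbb P(\mathsf A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathsf A(D')\in E)+\delta'$ for all neighbors $D,D'$ and all events $E$. It is $\varepsilon$-DP if $\delta'=0$. This definition makes no assumption on how the data was generated. It protects all four fields of a record, so the counts $N(s,a)$ are not public. Throughout, $\varepsilon\in(0,1]$, and $\delta\in(0,1)$ denotes a failure probability.

## 4 Towards PBB: A private Bellman equation

By Eq. (1), it suffices to find a large $g$, a vector $v$, and at each state an action whose temporal difference

$$\Delta(g,v):=r-g+v(s')-v(s)$$

has nonnegative mean. In Sec. 4.1, we turn this requirement into a system of equations. In Sec. 4.2, we bound the effect of one record on that system. In Sec. 4.3, we show that its solution does not overfit. Proofs are in the appendix.

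### 4.1 Betting Scores

Let

$$\theta:=\varepsilon/50,\qquad L:=\log(10SAn^2/\delta),\qquad\mathcal B:=\{1,2,4,\dots,\bar b\},$$

where $\bar b$ is the smallest power of two with $\bar b\ge n$. Note that $|\mathcal B|\le n$. Define two continuously differentiable functions

$$\psi(x):=\begin{cases}x&\text{if }|x|\le1,\\ \mathrm{sign}(x)\,(2-1/|x|)&\text{otherwise,}\end{cases}\qquad\phi(x):=(e^{1-x}-1)_+^2 .$$

The first satisfies $|\psi|\le2$, $0<\psi'\le1$, and $\psi(x)\le x$ for $x\ge-1$. The second vanishes exactly on $[1,\infty)$ and satisfies $-\phi'\ge2\phi$, $\phi(0)\le3$ and $\phi(1/2)\ge1/e$.

Let $\Delta_i$ be the temporal difference of record $i$. For $g\in[0,1]$ and a scale $b\in\mathcal B$, define

$$W_{sab}(g,v):=\phi\Big(\frac{v(s)}b\Big)\prod_{i:(s_i,a_i)=(s,a)}\Big(1+\theta\,\psi\Big(\frac{\Delta_i(g,v)}{2b}\Big)\Big),\qquad\Phi_s(g,v):=\log\sum_{a,b}W_{sab}(g,v).$$

The product is the wealth of a gambler who bets that temporal differences are positive. No record changes it by more than a factor $1\pm2\theta$. Summing over scales removes the need to know the span. The factor $\phi$ switches off the scales that are too small to account for a fall from $v(s)$ to zero. It also plays the role of the ridge term in objective perturbation.

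The score $\Phi_s$ is finite when $v(s)<\bar b$. On $\Omega:=(-\infty,\bar b)^{\mathcal S}$, let $J(g,v)$ be the matrix with rows $J_s:=-\nabla_v\Phi_s(g,v)$. We call a vector *$s$-dominant* if it has the form

$$\alpha e_s+\sum_j\beta_j(e_s-e_j)\tag{3}$$

with $\alpha>0$ and all $\beta_j\ge0$. A matrix is *dominant* if its row $s$ is $s$-dominant for every $s$.

**Lemma 4.1.** *The vector $-\nabla_vW_{sab}$ has the form (3) with $\alpha\ge2W_{sab}/b$, $\beta_j\ge0$ and $\sum_j\beta_j\le n\alpha$. Consequently, whenever $v(s)<\bar b$, the row $J_s$ is $s$-dominant and its entries sum to at least $2/\bar b$.*

**Proposition 4.2.** *For every dataset and every $g$, the map $\Phi(g,\cdot):\Omega\to\mathbb R^{\mathcal S}$ is a $C^1$ diffeomorphism whose inverse is $\bar b$-Lipschitz in the sup-norm. Moreover, $\Phi(g,w)\ge\Phi(g,v)$ implies $w\le v$.*

### 4.2 Effect of One Record

If we solve $\Phi(g,v)=z$ for a random $z$, the density of $v$ contains the factor $|\det J(g,v)|$. A record at state $s$ affects only row $s$ of $J$. Up to scaling its columns, $J^{-1}$ is the occupation matrix of a killed Markov chain, and this controls the effect.

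**Lemma 4.3.** *Let $J$ be dominant, and let $J'$ differ from it only in row $s$. Then $u:=J^{-1}e_s$ satisfies*

$$0\le u\le u(s)\mathbf 1\qquad\text{and}\qquad\frac{\det J'}{\det J}=\frac{\langle J'_s,u\rangle}{\langle J_s,u\rangle}.$$

**Theorem 4.4.** *Add one record at state $s$ to any dataset, keeping $\theta$ and $\mathcal B$ fixed, and mark the new quantities with a prime. Then $\Phi'_j=\Phi_j$ for $j\ne s$, and for all $g$, $v\in\Omega$, $a$ and $b$,*

$$e^{-3\theta}W_{sab}\le W'_{sab}\le e^{3\theta}W_{sab},\qquad|\Phi'_s-\Phi_s|\le3\theta,\qquad e^{-6\theta}\le\frac{\det J'}{\det J}\le e^{6\theta}.$$

These bounds do not depend on the number of states, the counts, or the connectivity of the empirical chain.

### 4.3 Soundness of the Scores

We say that $(a,b)$ is *bad* at $(s,g,v)$ if

$$v(s)\ge0\qquad\text{and}\qquad\mathbb E_{s,a}\,\psi\big(\Delta(g,v)/(2b)\big)\le0,$$

where the expectation is over a fresh outcome from $(s,a)$. For a fixed $v$, a bad pair has expected wealth at most $3$. The same holds at the solution of our equation, although that solution depends on the data.

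**Lemma 4.5.** *Fix $g\in[0,1]$ and $z\in\mathbb R^{\mathcal S}$, and let $v$ solve $\Phi(g,v)=z$. For all $s,a,b$,*

$$\mathbb E\big[W_{sab}(g,v)\,\mathbb 1\{(a,b)\text{ is bad at }(s,g,v)\}\big]\le3.$$

## 5 Private Bellman Betting

It remains to choose the gain $g$. We use the margin

$$M(g):=\sup_{w\in\Omega,\;w\ge0}\ \min_s\Phi_s(g,w),$$

which measures how strongly the data supports gain $g$ at all states at once.

**Algorithm 1: PBB**

**Input:** the dataset, $\varepsilon$, $\delta$.

1. Draw $\hat g\in\{0,\frac1n,\dots,1\}$ with probability proportional to $e^{-|M(\hat g)-5L|}$.
2. Draw independent $Z_s$ with density $\frac12e^{-|x|}$, and solve $\Phi(\hat g,\hat v)=2L\mathbf 1+Z$.
3. Independently for each $s$, draw $(a_s,b_s)$ with probability proportional to $W_{sab}(\hat g,\hat v)$.
4. Return the policy $\hat\pi(s):=a_s$.

**Theorem 5.1 (Privacy).** *PBB is $\varepsilon$-DP, even if it also releases $\hat g$ and $\hat v$.*

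**Theorem 5.2 (Accuracy).** *Fix any MDP and any deterministic policy $\pi$. Define $\kappa$ in either of two ways:*

*(a) if $N^\pi_{\min}\ge1$, let $\kappa:=1/N^\pi_{\min}$;*

*(b) if $\pi$ is unichain and $N^\pi_{\min}\ge7200\,T^\pi L/\varepsilon$, let $\kappa:=\sum_s\mu^\pi(s)/N^\pi(s)$.*

*Then, with probability at least $1-\delta$,*

$$\underline\rho^\pi-\underline\rho^{\hat\pi}\le100\sqrt{H^\pi L\kappa}+30000\,\frac{H^\pi L\kappa}{\varepsilon}.$$

We have not optimized the constants. The comparator need not be optimal, and no other policy enters the bound. Part (a) covers the generative model and makes no assumption on the chain structure. In part (b), each state is weighted by how often the comparator visits it. Under Eq. (2), we have $\kappa\le\min\{S/m,1/N_0\}\le2/(m/S+N_0)$, which gives the rate announced in the abstract.

**Corollary 5.3.** *Suppose $\pi$ is $(m,N_0)$-covered with $N_0\ge7200\,T^\pi L/\varepsilon$, and let $\bar N:=m/S+N_0$. With probability at least $1-\delta$,*

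$$\underline\rho^\pi-\underline\rho^{\hat\pi}=O\bigg(\sqrt{\frac{H^\pi L}{\bar N}}+\frac{H^\pi L}{\varepsilon\bar N}\bigg).$$

Privacy thus affects the rate only while $\bar N\lesssim H^\pi L/\varepsilon^2$. At $\varepsilon=1$, the first term dominates whenever the bound is nontrivial. We then recover the non-private rate $\tilde O(\sqrt{SH^\pi/m})$ of [24], with $N_0$ linear rather than quadratic in $T^\pi$.

### 5.1 Complexity Analysis

Algorithm 1 is stated with exact real numbers. Its equation is the fixed point of a contraction with modulus $n/(n+1)$, so it can be solved to high precision. Since the set of deterministic policies is finite, the remaining error can be absorbed without giving up pure privacy.

**Proposition 5.4.** *There is an implementation of PBB that outputs only $\hat\pi$, is $\varepsilon$-DP, satisfies Theorem 5.2, and runs in time polynomial in $S$, $A$, $\log\frac1{\varepsilon\delta}$ and the length of the input.*

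## 6 Lower Bounds

Our lower bounds allow the learner to output any stationary randomized policy and to know all the parameters in the statement. They hold under $(\varepsilon,\delta')$-DP for every $\delta'\le\varepsilon$. The first concerns the rate.

**Theorem 6.1.** *Let $S,A\ge2$, $m\ge0$ and $N_0\ge1$ be integers, let $H\ge2$, and set $\bar N:=m/S+N_0$. There are a design and a family of communicating MDPs with $S$ states and $A$ actions such that:*

- *each MDP has an $(m,N_0)$-covered optimal policy $\pi$ with $H^\pi,T^\pi\le H$;*
- *every $(\varepsilon,\varepsilon)$-DP algorithm has, on some MDP of the family, expected loss at least*

$$\frac1{640}\min\Big\{1,\ \sqrt{H/\bar N}+H/(\varepsilon\bar N)\Big\}.$$

*For $m=0$, the design has exactly $N_0$ records per pair.*

Taking $\delta=1/n$ turns Theorem 5.2 into a bound in expectation. Hence both Corollary 5.3 and the generative-model rate are optimal up to the factor $L$. The second lower bound shows that the threshold on $N_0$ is also optimal up to that factor.

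**Theorem 6.2.** *Let $T\ge1$, and let $m\ge3$ and $N_0\ge0$ be integers with $N_0+1\le T/(8\varepsilon)$. There are a design and a family of communicating MDPs with two states and $16m$ actions such that:*

- *each MDP has an $(m,N_0)$-covered optimal policy $\pi$ with $H^\pi,T^\pi\le T$;*
- *every $(\varepsilon,\varepsilon)$-DP algorithm has, on some MDP of the family, loss at least $1/2$ with probability at least $1/2$.*

Here $m$ is arbitrary. Privacy therefore has a cost that no amount of data from the stationary distribution removes: it multiplies the number of samples needed at rarely visited states by $1/\varepsilon$.

## 7 Discussion

We determined the price of privacy in offline average-reward MDPs. It consists of an additive term of order $SH/(\varepsilon m)$ and a coverage threshold of order $T/\varepsilon$. One algorithm attains both without prior knowledge, by solving a noisy equation on which each record acts through a single row.

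Three limitations remain. First, the accuracy proof uses a fixed design, as does [24]. For a single dependent trajectory, privacy still holds, but Lemma 4.5 would need a new argument. Second, we protect one transition at a time. A person who contributes $k$ records is protected by running PBB with $\varepsilon/k$, and we do not know when this is optimal. Third, in general multichain MDPs we compete only with the smallest gain of the comparator over initial states. Closing the logarithmic gap and treating online regret are also left open.

---

# Appendix

## A Dominant Matrices and Scores

We begin with two classical facts.

**Lemma A.1.** *(a) A dominant matrix $J$ with row sums at least $\alpha>0$ is invertible, with $J^{-1}\ge0$ and $\|J^{-1}\|_\infty\le1/\alpha$.*

*(b) Suppose $u(s)\ge0$, and for each $j\ne s$ the vector $u$ is orthogonal to some $j$-dominant vector. Then $0\le u\le u(s)\mathbf 1$.*

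*Proof.* (a) Write $J=\Lambda(I-Q)$, where $\Lambda$ is the diagonal of $J$. Then $Q\ge0$ has row sums below one, so $J^{-1}=\sum_{t\ge0}Q^t\Lambda^{-1}\ge0$. Applying $J^{-1}$ to $J\mathbf 1\ge\alpha\mathbf 1$ gives the norm bound.

(b) If $u$ had a positive maximum at some $j\ne s$, its inner product with any $j$-dominant vector would be positive. A negative minimum at $j\neq s$ would make it negative. Both are excluded. ∎

### A.1 Proof of Lemma 4.1

Differentiating the factor $\phi(v(s)/b)$ contributes $\alpha e_s$ to $-\nabla_vW_{sab}$, and $\alpha\ge2W_{sab}/b$ because $-\phi'\ge2\phi$. The factor of record $i$ contributes

$$W_{sab}\,\frac{\theta\,\psi'(\Delta_i/2b)}{2b\,(1+\theta\psi(\Delta_i/2b))}\,(e_s-e_{s_i'}).$$

Its coefficient lies in $[0,W_{sab}/b]\subseteq[0,\alpha]$, and there are at most $n$ records. For the second claim, sum over $(a,b)$ and divide by $\sum_{a,b}W_{sab}$, which is positive when $v(s)<\bar b$. ∎

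### A.2 Proof of Proposition 4.2

We omit $g$. Since $\Omega$ is convex,

$$\Phi(w)-\Phi(v)=\bar J\,(v-w),\qquad\bar J:=\int_0^1J\big(w+t(v-w)\big)\,dt.$$

By Lemma 4.1, $\bar J$ is dominant with row sums at least $2/\bar b$. Lemma A.1(a) then gives the comparison claim, as well as

$$\|v-w\|_\infty\le\bar b\,\|\Phi(v)-\Phi(w)\|_\infty.\tag{4}$$

Hence $\Phi$ is injective. Its Jacobian is invertible, so it is a diffeomorphism onto an open set.

That set is also closed. If $\Phi(v_k)\to z\in\mathbb R^{\mathcal S}$, then $v_k$ converges to some $v$ by Eq. (4). If $v(s)=\bar b$ for some $s$, then $\Phi_s(v_k)\to-\infty$, a contradiction. So $v\in\Omega$ and $\Phi(v)=z$. The image is therefore all of $\mathbb R^{\mathcal S}$. ∎

## B Privacy

### B.1 Proof of Lemma 4.3

We have $u\ge0$ by Lemma A.1(a). Also, $\langle J_j,u\rangle=0$ for $j\ne s$ and $\langle J_s,u\rangle=1$. Lemma A.1(b) gives $u\le u(s)\mathbf 1$. Writing $J'=J+e_sk^\top$, we get

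$$\frac{\det J'}{\det J}=\det(I+uk^\top)=1+\langle k,u\rangle=\langle J_s',u\rangle.\qquad∎$$

### B.2 Proof of Theorem 4.4

Only $\Phi_s$ involves the new record. Let $s'$ be its next state and $\Delta$ its temporal difference. Then $W'_{sab}=F_{ab}W_{sab}$, where $F_{ab}=1+\theta\psi(\Delta/2b)$ if $a$ is the action of the record, and $F_{ab}=1$ otherwise. Since $\theta\le1/6$,

$$F_{ab}\in[1-2\theta,1+2\theta]\subseteq[e^{-3\theta},e^{3\theta}].$$

This proves the claims on $W$ and $\Phi$.

For the determinant, let $u:=J^{-1}e_s$, and set $\Gamma_{ab}:=-\langle\nabla_vW_{sab},u\rangle$ and $\Gamma'_{ab}:=-\langle\nabla_vW'_{sab},u\rangle$. By Lemma 4.3, $0\le u(s)-u(j)\le u(s)$ for all $j$. Lemma 4.1 therefore gives

$$\Gamma_{ab}\ge2W_{sab}\,u(s)/b.$$

For the action of the new record, the product rule yields

$$\Gamma'_{ab}=F_{ab}\Gamma_{ab}+W_{sab}\,\frac{\theta\psi'(\Delta/2b)}{2b}\,\big(u(s)-u(s')\big),$$

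and the last term lies in $[0,\theta\Gamma_{ab}/4]$. For the other actions, $\Gamma'_{ab}=\Gamma_{ab}$. In all cases, $e^{-3\theta}\Gamma_{ab}\le\Gamma'_{ab}\le e^{3\theta}\Gamma_{ab}$. By Lemma 4.3,

$$\frac{\det J'}{\det J}=\frac{\sum_{a,b}\Gamma'_{ab}}{\sum_{a,b}\Gamma_{ab}}\cdot\frac{\sum_{a,b}W_{sab}}{\sum_{a,b}W'_{sab}}\in[e^{-6\theta},e^{6\theta}].\qquad∎$$

### B.3 Proof of Theorem 5.1

By Proposition 4.2 and a change of variables, the triple $(\hat g,\hat v,(a_s,b_s)_s)$ has density

$$\frac{e^{-|M(g)-5L|}}{\sum_{g'}e^{-|M(g')-5L|}}\ \cdot\ 2^{-S}e^{-\|\Phi(g,v)-2L\mathbf 1\|_1}\,|\det J(g,v)|\ \cdot\ \prod_s\frac{W_{sa_sb_s}(g,v)}{\sum_{a,b}W_{sab}(g,v)}.$$

Hold $L$, $\mathcal B$ and the grid of gains fixed, and add or remove one record. By Theorem 4.4, $M$ changes by at most $3\theta$, so the first factor changes by a ratio of at most $e^{6\theta}$ in either direction. The second changes by at most $e^{3\theta+6\theta}$. In the third, only one state is affected, and the ratio is at most $e^{6\theta}$.

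A replacement is a removal followed by an addition. The density ratio between neighbors is thus at most $e^{42\theta}=e^{0.84\varepsilon}$. ∎

## C Accuracy

### C.1 Proof of Lemma 4.5

Condition on all records with $s_i\ne s$. For $x\in\mathbb R$, let $v^x$ solve

$$v^x(s)=x,\qquad\Phi_j(g,v^x)=z_j\quad\forall j\ne s.$$

Deleting coordinate $s$ from a $j$-dominant vector leaves it $j$-dominant and does not decrease its sum. The proof of Proposition 4.2 therefore shows that $v^x$ exists and is unique. The curve $x\mapsto v^x$ does not depend on the records at $s$, and $v=v^x$ for $x=v(s)$.

Let $x\le y$. For each $j\ne s$, the vector $v^y-v^x$ is orthogonal to the average of $J_j$ over the segment between $v^x$ and $v^y$. This average is $j$-dominant, so Lemma A.1(b) gives

$$0\le v^y-v^x\le(y-x)\mathbf 1.$$

Hence, for every outcome $(r,s')$, the temporal difference $r-g+v^x(s')-x$ is continuous and nonincreasing in $x$. It follows that $W_{sab}(g,v^x)$ is nonincreasing in $x$, being a product of nonnegative nonincreasing factors.

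The set of $x$ for which $(a,b)$ is bad at $(s,g,v^x)$ is a closed subset of $[0,\infty)$. If it is empty, the indicator in the lemma vanishes. Otherwise, let $x_0$ be its minimum, which does not depend on the records at $s$. The random variable in the lemma is then at most $W_{sab}(g,v^{x_0})$. By independence, the conditional expectation of the latter is

$$\phi(x_0/b)\,\Big(1+\theta\,\mathbb E_{s,a}\psi\big(\Delta(g,v^{x_0})/2b\big)\Big)^{N(s,a)}\le\phi(0)\le3.\qquad∎$$

### C.2 Helper Results

The first result shows that PBB attains any gain that has a suitable witness $w$ in the true MDP.

**Lemma C.1.** *Fix a deterministic policy $\pi$ with $N^\pi_{\min}\ge1$, a gain $g_0\in[0,1]$, a scale $b\in\mathcal B$ and $w\in[0,b/2]^{\mathcal S}$. Let $\lambda:=\theta/(2b)$, and suppose that*

$$\mathbb E_{s,\pi(s)}\big[\Delta(g_0,w)-2\lambda\Delta(g_0,w)^2\big]\ \ge\ c(s):=\frac{9L}{\lambda N^\pi(s)},\qquad\forall s\in\mathcal S.\tag{5}$$

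*Then $\underline\rho^{\hat\pi}\ge g_0$ with probability at least $1-0.9\delta$.*

*Proof.* Recall that $SAn^2e^{-L}=\delta/10$.

**The margin at $g_0$ is large.** We have $|\Delta_i(g_0,w)|\le1+b/2\le2b$. So the factor of record $i$ at scale $b$ equals $1+Y_i$, where $Y_i:=\lambda\Delta_i(g_0,w)$ and $|Y_i|\le1/2$. Using $(1+Y)^{-1}\le1-Y+2Y^2$ and Eq. (5), the product over the records at $(s,\pi(s))$ satisfies

$$\mathbb E\prod_i(1+Y_i)^{-1}\le e^{-\lambda c(s)N^\pi(s)}=e^{-9L}.$$

By Markov's inequality, $\prod_i(1+Y_i)\ge e^{8L}$ at all states, except with probability $Se^{-L}\le0.1\delta$. Since $\phi(w(s)/b)\ge1/e$, this gives $M(g_0)\ge7L$.

**The selected gain is larger than $g_0$.** Each $\Phi_s$ is nonincreasing and $n$-Lipschitz in $g$, and hence so is $M$. At $g=1$, for any nonnegative vector, all temporal differences at a state maximizing that vector are nonpositive. Thus $M(1)\le\log(3A|\mathcal B|)\le L$.

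If $M(g_0)\ge7L$, some grid point therefore satisfies $|M(g)-5L|\le1$. In that case, Step 1 returns $|M(\hat g)-5L|\ge2L$ with probability at most $(n+1)e^{1-2L}\le e^{-L}\le0.1\delta$. Otherwise $3L<M(\hat g)<7L$, and so $\hat g>g_0$.

**No bad pair is drawn.** Let $z:=2L\mathbf 1+Z$. Then $L\mathbf 1\le z\le3L\mathbf 1$, except with probability $Se^{-L}\le0.1\delta$. Step 3 draws $(a,b)$ at state $s$ with probability $W_{sab}(\hat g,\hat v)e^{-z_s}$. Apply Lemma 4.5 conditionally on $Z$, and sum over all grid points, states, actions and scales. The probability that $z\ge L\mathbf 1$ and some bad pair is drawn is at most

$$3(n+1)SA|\mathcal B|\,e^{-L}\le0.6\delta.$$

**Conclusion.** Suppose none of the four failures occurs. As $M(\hat g)>3L$, some $w'\ge0$ satisfies $\Phi(\hat g,w')\ge z=\Phi(\hat g,\hat v)$. Proposition 4.2 gives $\hat v\ge w'\ge0$.

A drawn pair has positive weight, so $\hat v(s)<b_s$. Every possible outcome at $s$ then has $\Delta(\hat g,\hat v)\ge-1-b_s\ge-2b_s$. Since $\psi(x)\le x$ for $x\ge-1$ and the pair is not bad,

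$$\mathbb E_{s,a_s}\Delta(\hat g,\hat v)\ \ge\ 2b_s\,\mathbb E_{s,a_s}\psi\big(\Delta(\hat g,\hat v)/2b_s\big)>0.$$

By Eq. (1), $\underline\rho^{\hat\pi}\ge\hat g>g_0$. ∎

The second result builds the witness. A correction $f$ spreads the cost $c$ evenly over the states, and a slightly convex transformation cancels the quadratic term in Eq. (5).

**Lemma C.2.** *Let $\pi,b,\lambda,c$ be as in Lemma C.1, with $b\ge8H^\pi$. Suppose $f\in[0,b/8]^{\mathcal S}$ and $\bar c\ge0$ satisfy $P^\pi f-f\ge c-\bar c\mathbf 1$. If*

$$g_0:=\underline\rho^\pi-54\lambda H^\pi-2\bar c$$

*is nonnegative, then Eq. (5) holds for some $w\in[0,b/2]^{\mathcal S}$.*

*Proof.* Let $q(x):=x+24\lambda x^2$. On $[0,b/8]$, we have $1\le q'\le1+3\theta\le2$. Let $h:=h^\pi-(\min h^\pi)\mathbf 1$, which takes values in $[0,H^\pi]\subseteq[0,b/8]$. Define

$$w(s):=q(h(s))+q(f(s))\in[0,b/2].$$

For an outcome $(r,s')$ from $(s,\pi(s))$, write $d_h:=h(s')-h(s)$ and $d_f:=f(s')-f(s)$. Expanding the quadratic $q$,

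$$\Delta(g_0,w)=r-g_0+q'(h(s))\,d_h+q'(f(s))\,d_f+24\lambda(d_h^2+d_f^2).$$

Also, $|\Delta|\le1+2|d_h|+2|d_f|$, so $2\lambda\Delta^2\le6\lambda+24\lambda(d_h^2+d_f^2)$. Subtracting and taking expectations,

$$\mathbb E[\Delta-2\lambda\Delta^2]\ge R^\pi(s)-g_0-6\lambda+q'(h(s))\,\mathbb Ed_h+q'(f(s))\,\mathbb Ed_f.$$

We have $\mathbb Ed_h=\rho^\pi(s)-R^\pi(s)\ge-1$ and $q'(h(s))=1+48\lambda h(s)$. Hence

$$q'(h(s))\,\mathbb Ed_h\ge\underline\rho^\pi-R^\pi(s)-48\lambda H^\pi.$$

Similarly, $\mathbb Ed_f\ge c(s)-\bar c$ and $q'\in[1,2]$ give $q'(f(s))\,\mathbb Ed_f\ge c(s)-2\bar c$. Since $H^\pi\ge1$, we conclude that

$$\mathbb E[\Delta-2\lambda\Delta^2]\ge\underline\rho^\pi-g_0-54\lambda H^\pi-2\bar c+c(s)=c(s).\qquad∎$$

### C.3 Proof of Theorem 5.2

Write $H=H^\pi$ and $T=T^\pi$. Gains are nonnegative, so we may assume that the claimed bound is at most $\underline\rho^\pi\le1$. As $\kappa\ge1/n$, this implies $8H\le n$, and then

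$$b_0:=\max\Big\{8H,\ \theta\sqrt{H/(L\kappa)}\Big\}\le n.$$

Let $b\in\mathcal B$ be the power of two in $[b_0,2b_0)$. Define $\lambda$ and $c$ as in Lemma C.1, and let $\bar c:=9L\kappa/\lambda$.

**Case (a).** Here $c\le\bar c\mathbf 1$, so $f=0$ satisfies the condition of Lemma C.2.

**Case (b).** Here $\bar c=\langle\mu^\pi,c\rangle$. Let $o$ attain the minimum in the hitting radius, and define

$$y(s):=\mathbb E^\pi_s\sum_{t<\tau_o}\big(c(s_t)-\bar c\big).$$

By conditioning on the first step, $y-P^\pi y=c-\bar c\mathbf 1$ holds at every $s\ne o$. Both sides have mean zero under $\mu^\pi$. Moreover, $\mu^\pi(o)>0$, because $o$ is reachable from every state. So the identity holds at $o$ as well.

Each summand lies in $[-\bar c,\max c-\bar c]$, an interval containing zero, and $\mathbb E_s^\pi\tau_o\le T$. Therefore

$$\mathrm{sp}(y)\le T\max c=\frac{18\,TL\,b}{\theta N^\pi_{\min}}\le\frac b8,$$

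where we used $N^\pi_{\min}\ge7200\,TL/\varepsilon=144\,TL/\theta$. Thus $f:=(\max y)\mathbf 1-y$ satisfies the condition of Lemma C.2.

**Both cases.** By the choice of $b$,

$$54\lambda H+2\bar c=\frac{27\theta H}b+\frac{36L\kappa b}\theta\le99\sqrt{HL\kappa}+28800\,\frac{HL\kappa}\varepsilon\le\underline\rho^\pi.$$

So $g_0\ge0$, and Lemmas C.2 and C.1 give the claim with probability at least $1-0.9\delta$. ∎

## D Complexity Analysis

We prove Proposition 5.4. Below, "poly" denotes a polynomial in the quantities of its statement. Let $\xi:=\varepsilon\delta A^{-S}/400$, so that $\log(1/\xi)\le\mathrm{poly}$.

**Solving the equation.** Fix $g$ and $z$ with $\|z\|_\infty\le\mathrm{poly}$. Since $\|\Phi(g,0)\|_\infty\le L+n$, Eq. (4) shows that the solution has norm at most poly.

For $v\in\Omega$, let $(\mathcal Kv)(s)$ be the value of coordinate $s$ that solves $\Phi_s=z_s$ when the other coordinates are those of $v$. In that coordinate, $\Phi_s$ decreases from $+\infty$ to $-\infty$ at rate at least $2/\bar b$. So the value is unique and can be found by bisection. By implicit differentiation and Lemma 4.1, its gradient has $\ell_1$-norm $\beta/(\alpha+\beta)$. Here $\alpha$ is the sum of row $J_s$, and $\beta\le n\alpha$ is the total absolute value of its off-diagonal entries.

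Thus $\mathcal K$ is an $n/(n+1)$-contraction in the sup-norm, and its fixed point is the solution. Iterating from zero yields polynomially many correct bits in polynomial time. An error $\zeta$ in each iteration adds at most $(n+1)\zeta$ to the result.

**Computing the probabilities.** On a box of polynomial radius, each $W_{sab}$ is $e^{\mathrm{poly}}$-Lipschitz. At the solution, $\sum_{a,b}W_{sab}=e^{z_s}\ge e^{-\mathrm{poly}}$. So polynomially many bits of $z$ and $v$ determine the probabilities in Step 3 to any accuracy $e^{-\mathrm{poly}}$.

For Step 1, note that $|M(g)|\le L+n$. Given $t$ in this range, compute the solution $v_t$ of $\Phi(g,v)=t\mathbf 1$ to accuracy $\zeta$. This certifies one of two statements:

- $\min v_t<0$, in which case $M(g)\le t$ by Proposition 4.2;
- $\min v_t\ge-2\zeta$, in which case the vector $(v_t)_+$ shows that $M(g)\ge t-\zeta e^{\mathrm{poly}}$, for $\zeta=e^{-\mathrm{poly}}$ small enough.

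Bisection on $t$ therefore computes $M(g)$ to any accuracy $e^{-\mathrm{poly}}$. Finally, $\|Z\|_\infty\le\log(2S/\xi)$ except with probability $\xi/2$.

**Restoring pure privacy.** We mix with a uniform output, as in [3]. Consider the ideal algorithm that returns a uniformly random deterministic policy with probability $\delta/20$, and runs PBB otherwise. It is $0.84\varepsilon$-DP by Sec. B.3, and it gives each policy probability at least $\delta A^{-S}/20$.

By the above, we can sample within total variation $\xi$ of its output law in polynomial time, for every dataset. Each probability then changes by a factor within $1\pm\varepsilon/20$. Hence the privacy parameter is at most

$$0.84\varepsilon+\log\frac{1+\varepsilon/20}{1-\varepsilon/20}\le\varepsilon.$$

The failure probability is at most $0.9\delta+\delta/20+\xi\le\delta$. ∎

## E Lower Bounds

Under $(\varepsilon,\varepsilon)$-DP, the outputs on neighboring datasets are within total variation $1-e^{-\varepsilon}+\varepsilon\le2\varepsilon$. By the triangle inequality and convexity, any coupling of two random datasets $D,D'$ gives

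$$\mathrm{TV}\big(\mathsf A(D),\mathsf A(D')\big)\le2\varepsilon\,\mathbb E\big[\text{number of records in which }D\text{ and }D'\text{ differ}\big].\tag{6}$$

### E.1 Proof of Theorem 6.1

Let $p:=1/H\le1/2$, $k:=S-1$, $N:=\lceil\bar N\rceil\le2\bar N$, and

$$\eta:=\min\Big\{\frac12,\ \max\Big\{\frac1{4\sqrt{Np}},\frac1{8\varepsilon Np}\Big\}\Big\}.$$

**The family.** The states are $o,1,\dots,k$. The reward is $1$ at $o$ and $0$ elsewhere. From $o$, every action moves to a uniform state in $\{1,\dots,k\}$ with probability $p$, and stays otherwise. The family is indexed by $\sigma\in\{1,2\}^k$. From state $j$, action $\sigma_j$ moves to $o$ with probability $p$, and every other action does so with probability $p(1-\eta)$. Otherwise the state stays at $j$. The design is $N(o,a)=m+N_0$ and $N(j,a)=N$.

For a policy $\hat\pi$, let $x_j:=1-\hat\pi(\sigma_j\mid j)$, and let $\bar x$ be the average of the $x_j$. By the renewal-reward theorem, its gain is

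$$\Big(1+\frac1k\sum_j\frac1{1-\eta x_j}\Big)^{-1}\le\frac1{2+\eta\bar x}\le\frac12-\frac{\eta\bar x}5.$$

So the policy $\pi$ that plays $\sigma_j$ at each $j$ is optimal, with gain $1/2$. It has $\mathrm{sp}(h^\pi)=H/2$, $T^\pi\le H$ and $\mu^\pi(j)=1/(2k)\le1/S$. It is therefore $(m,N_0)$-covered.

**Indistinguishability.** Flipping $\sigma_j$ changes the law of $2N$ records, each between Bernoulli variables of means $p$ and $p(1-\eta)$. By Eq. (6), the two output laws are within total variation $4\varepsilon Np\eta$.

Each of these records also has Kullback–Leibler divergence at most $(p\eta)^2/(p/4)=4p\eta^2$, by the $\chi^2$ bound. By Pinsker's inequality, the output laws are within $2\eta\sqrt{Np}$ as well. By the choice of $\eta$, one of the two bounds is at most $1/2$.

**Conclusion.** For any policy, the values of $x_j$ under the two choices of $\sigma_j$ lie in $[0,1]$ and sum to at least one. Their expectations under the respective MDPs thus sum to at least $1/2$. Averaging over $\sigma$ and $j$ gives $\mathbb E\bar x\ge1/4$. Some MDP therefore has expected loss at least

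$$\frac\eta{20}\ge\frac1{320}\min\Big\{1,\ \sqrt{H/N}+H/(\varepsilon N)\Big\}.$$

The claim follows from $N\le2\bar N$. ∎

### E.2 Proof of Theorem 6.2

We use a slow leak into a poorly sampled state, an idea from the non-private lower bound of [24].

The states are $o$ and $o'$, with rewards $1$ and $0$. From $o$, every action moves to $o'$ with probability $1/(mT)$ and stays otherwise. In the MDP $\mathcal M_a$, for $a\in\{1,\dots,16m\}$, action $a$ moves from $o'$ to $o$ with probability $1/T$ and stays otherwise. All other actions stay at $o'$. The design is $N(o,\cdot)=m+N_0$ and $N(o',\cdot)=1+N_0$.

A policy that plays $a$ at $o'$ with probability $x$ has gain $mx/(1+mx)$ in $\mathcal M_a$. The optimal policy $\pi$ has $x=1$ and gain $m/(m+1)\ge3/4$. It satisfies $T^\pi\le T$, $\mathrm{sp}(h^\pi)=Tm/(m+1)$ and $\mu^\pi(o')=1/(m+1)$. It is therefore $(m,N_0)$-covered.

Let $\mathcal M_0$ be the auxiliary MDP in which no action leaves $o'$. Let $E_a$ be the event $\hat\pi(a\mid o')>1/(4m)$. At most $4m$ of these $16m$ events occur together, so some $a$ has $\mathbb P_{\mathcal M_0}(E_a)\le1/4$.

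The datasets under $\mathcal M_0$ and $\mathcal M_a$ can be coupled to differ in $(N_0+1)/T\le1/(8\varepsilon)$ records on average. By Eq. (6), $\mathbb P_{\mathcal M_a}(E_a)\le1/2$. Outside $E_a$, the gain of $\hat\pi$ in $\mathcal M_a$ is at most $1/4$, so the loss is at least $1/2$. ∎
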